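# Counting Clusters in Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Devroye and Machell determined the expected number of data points visited when a kernel density estimate is evaluated from a sorted array or a bucket structure. We give short proofs of both of their theorems under the original assumptions: a univariate density, $h\to0$ and $nh\to\infty$, together with $nh/\log n\to\infty$ for the worst query point and $E\max_j|X_j|=o(nh)$ for buckets. The worst case is handled by counting tuples of nearby points. Neither a tail bound nor the $L_2$ maximal theorem is needed.

**Index Terms**—Bucket structure, density estimation, double counting, expected time, scan statistic.

## I. Introduction

Let $X_1,\dots,X_n$, $n\ge2$, be independent real random variables with density $f$. If the kernel $K$ vanishes outside $[-1,1]$, then the estimate

$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\left(\frac{x-X_i}{h}\right)$$

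involves only the data within distance $h$ of $x$. The cost of an evaluation is therefore governed by the number of points in a short window. Devroye and Machell [2] found the asymptotic mean of this number when

a) $x$ is fixed;

b) $x$ is drawn from $f$, independently of the data;

c) $x$ is the worst point for the given data.

Their main result, Theorem 2.1, concerns windows of radius $h$. Their Theorem 2.2 extends it to the data-dependent radius that arises with buckets. In this note we reprove both in full.

Throughout, $h=h_n>0$ satisfies $h\to0$ and $nh\to\infty$, and we write

$$y=\operatorname{ess\,sup}f,\qquad p(x,r)=\int_{x-r}^{x+r}f,\qquad u_+=\max(u,0).$$

Besides Fatou's lemma, Fubini's theorem, and the inequalities of Jensen and Hölder, we use only Lebesgue's differentiation theorem [10, ch. 7]:

$$\lim_{r\downarrow0}\frac{p(x,r)}{2r}=f(x)\quad\text{for almost all }x.\tag{1}$$

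Part a) of Theorem 2.1 is just (1) along the sequence $h$. For that part and for the lower bounds we follow [2]. The work lies in the upper bounds, and it is these that we simplify.

The ideas have the following antecedents. Counting colliding $k$-tuples is a standard way to bound the fullest of a fixed set of bins; see Knudsen and Stöckel [4, Sec. 7.1], who are closest to our argument, and Schulte-Geers and Waggoner [8]. Schmidt, Siegel, and Srinivasan [7] showed that such counts can replace Chernoff's method. Huffer and Lin [3] used moments of the number of clumps to approximate the law of the scan statistic. Anchoring a window at a data point is already done in [2]. Deleting points that do not determine a random structure is familiar from leave-one-out estimates and from Clarkson and Shor [1]. Our contribution is to combine these devices so that they give the exact constants of [2], and to weight the count so that it allows a random radius.

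## II. Open Data Structures

### A. A Sorted Array

After a binary search, an evaluation from a sorted array visits the data in $(x-h,x+h)$. Let $N(x)$ be their number, and let $S=\sup_xN(x)$. We keep the numbering of [2]. The proofs are in the Appendix.

**Theorem 2.1**

Let $f$ be any density on the real line, and let $h\to0$, $nh\to\infty$. Then

a) $\dfrac{EN(x)}{2nh}\to f(x)$ for almost all $x$;

b) $\dfrac1{2nh}\displaystyle\int EN(x)\,f(x)\,dx\to\int f^2$;

c) $\dfrac{ES}{2nh}\to y$, provided that $nh/\log n\to\infty$.

The limits in b) and c) may be infinite.

The upper bound in c) comes from the inequality

$$ES\le k+n^{1/k}\cdot2nhy,\qquad k=1,2,\dots,\tag{2}$$

which holds for every $n$ and $h$. To obtain it, we count the ways to pick a data point and then $k$ others lying at most $2h$ to its right. On average there are at most $n(2nhy)^k$ ways, while the fullest window alone supplies at least $(S-k)_+^k$. The extra factor $n$ is the price of the supremum, and it becomes negligible when we take a $k$th root with $k/\log n\to\infty$.

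### B. A Bucket Structure

Let $m=\min_jX_j$ and $M=\max_jX_j$. When the data are stored in buckets of width $(M-m)/(n-1)$, an evaluation may overshoot the window by one bucket on each side. Accordingly, put

$$R=h+\frac{M-m}{n-1},$$

let $N^*(x)$ be the number of data points in $[x-R,x+R]$, and let $S^*=\sup_xN^*(x)$.

**Theorem 2.2**

Suppose in addition that $E\max_{j\le n}|X_j|=o(nh)$. Then a), b), and c) of Theorem 2.1 hold with $N^*$ and $S^*$ in place of $N$ and $S$, under the same conditions on $h$.

The radius now depends on the points being counted. It is determined by two of them, however, and deleting any of the others leaves it unchanged. This observation lets the same count go through, and gives

$$ES^*\le k+1+n^{1/k}\cdot2ny\,ER,\qquad k=1,2,\dots.\tag{3}$$

## III. A Comparison of Proofs

The table lists what each upper bound requires.

| Upper bound | In [2] | Here |
|---|---|---|
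| 2.1 b) | $L_2$ maximal theorem and dominated convergence | Cauchy–Schwarz |
| 2.1 c) | Truncation, a union bound, and Bennett's form of Bernstein's inequality | One count and Jensen |
| 2.2 a), b) | Conditioning on $(m,M)$, the law of the uniform range, a quantile estimate, the maximal function, and extended dominated convergence | Deletion of one point |
| 2.2 c) | Two auxiliary counts and a second, conditional, exponential bound | The same count with weights, and Hölder |

Other routes to part c) are available. One can shorten the original argument by working directly with the binomial moment generating function. McDiarmid and Müller [5, Theorem 1.8] prove an almost sure limit for much more general scan statistics with bounded densities, using large deviation estimates. Portier [6] obtains bounds that are uniform in both location and bandwidth, using symmetrization, shatter coefficients, and a sub-Gaussian inequality.

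All of these pass through exponential moments. The only probability estimate behind (2) and (3) is that $k$ independent points all fall in a given interval of length $\ell$ with probability at most $(\ell y)^k$.

## IV. Extensions to $R^d$

Theorem 2.1 holds for Euclidean balls of radius $h$ in $R^d$, with $2nh$ replaced by $nvh^d$, where $v$ is the volume of the unit ball, and with $nh^d$ replacing $nh$ in the conditions. Given (1) for balls, only the proof of (2) needs a change.

The smallest closed ball containing a nonempty finite set is also the smallest ball containing some subset of at most $d+1$ of its points [9]. So replace the index $i$ in the Appendix by a nonempty set $I$ of at most $d+1$ indices, for which there are at most $n^{d+1}$ choices. Replace $[X_i,X_i+2h]$ by the closed ball of radius $h$ concentric with the smallest ball containing $\{X_i:i\in I\}$. For some $I$, this ball contains all $S$ points of a fullest window. The count then gives $E(S-d-k)_+^k\le n^{d+1}(nvh^dy)^k$, and hence

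$$ES\le k+d+n^{(d+1)/k}\cdot nvh^dy.$$

It remains to take $k=\lceil\sqrt{nh^d\log n}\,\rceil$.

## Appendix with Proofs

We discard the null event on which two data points coincide.

### Proof of Theorem 2.1

*Proof of A:* Since $EN(x)=np(x,h)$, this is (1).

*Proof of B:* By A and Fatou's lemma, the lower limit is at least $\int f^2$. For every $r>0$, Fubini's theorem and the Cauchy–Schwarz inequality give

$$\int p(x,r)f(x)\,dx=\int_{-r}^{r}\int f(x+u)f(x)\,dx\,du\le2r\int f^2.\tag{4}$$

With $r=h$, this shows that no term of the sequence exceeds $\int f^2$.

*Proof of C:* Since $S\ge N(x)$, part A shows that $\liminf ES/(2nh)$ is at least $f(x)$ for almost all $x$, and hence at least $y$. For the upper bound we may assume that $y<\infty$.

Fix $k\ge1$. Call a sequence $(i,j_1,\dots,j_k)$ of distinct indices a *cluster* if

$$X_{j_1},\dots,X_{j_k}\in[X_i,X_i+2h],$$

and let $Z$ be the number of clusters. Given $X_i$, a sequence is a cluster with probability at most $(2hy)^k$. Hence

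$$EZ\le n^{k+1}(2hy)^k.$$

In a window holding $S$ points, the leftmost point followed by any $k$ of the others is a cluster. If $S>k$, this gives $(S-1)(S-2)\cdots(S-k)$ clusters. Thus, in all cases,

$$Z\ge(S-k)_+^k.$$

By Jensen's inequality, $ES\le k+E(Z^{1/k})\le k+(EZ)^{1/k}$, and (2) follows.

Take $k=\lceil\sqrt{nh\log n}\,\rceil$. Since $nh/\log n\to\infty$, we have $k=o(nh)$ and $n^{1/k}\to1$. So (2) gives $\limsup ES/(2nh)\le y$. ∎

### Proof of Theorem 2.2

As $N^*\ge N$, the lower bounds follow from Theorem 2.1. Since $M-m\le2\max_j|X_j|$, the hypothesis gives

$$ER/h\to1.\tag{5}$$

For a proper subset $J$ of the indices, define

$$R_J=h+\frac{\max_{l\notin J}X_l-\min_{l\notin J}X_l}{n-1}.$$

Then $R_J$ depends only on the points outside $J$, and $h\le R_J\le R$. Moreover, $R_J=R$ if $J$ contains neither the index of $m$ nor that of $M$.

In particular, every point $X_j$ counted by $N^*(x)$, other than $m$ and $M$, satisfies $|X_j-x|\le R_{\{j\}}$. By independence, the event $|X_j-x|\le R_{\{j\}}$ has probability $Ep(x,R_{\{j\}})\le Ep(x,R)$. Therefore

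$$EN^*(x)\le2+nEp(x,R).\tag{6}$$

*Proof of A:* Let $x$ satisfy (1), and let $a>f(x)$. Choose $\delta>0$ such that $p(x,r)\le2ar$ for $0<r\le2\delta$. Once $h\le\delta$, we have

$$p(x,R)\le2aR+\frac{R-h}{\delta},$$

because the last term is nonnegative, and exceeds $1$ when $R>2\delta$. By (6) and (5),

$$\frac{EN^*(x)}{2nh}\le\frac1{nh}+a\,\frac{ER}{h}+\frac{ER-h}{2\delta h}\to a.$$

Now let $a\downarrow f(x)$.

*Proof of B:* Integrate (6) against $f$, and apply (4) with $r=R$ inside the expectation:

$$\int EN^*(x)\,f(x)\,dx\le2+2n\,ER\int f^2.$$

Divide by $2nh$ and use (5).

*Proof of C:* We may assume that $y$ and $ER$ are finite. For distinct indices $(i,j_1,\dots,j_k)$, put $J=\{j_1,\dots,j_k\}$. Now call the sequence a cluster if

$$X_{j_1},\dots,X_{j_k}\in[X_i,X_i+2R_J],$$

and give it weight $R_J^{1-k}$. Let $W$ be the total weight of all clusters.

The points outside $J$ determine both $X_i$ and $R_J$. Given these points, the sequence is a cluster with probability at most $(2yR_J)^k$. Its expected contribution to $W$ is thus at most $(2y)^kER_J\le(2y)^kER$, and

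$$EW\le n^{k+1}(2y)^kER.$$

Take a window holding $S^*$ points, and let $X_i$ be its leftmost point. At least $S^*-2$ of its other points differ from both $m$ and $M$. Any $k$ of these have $R_J=R$, so in any order they form with $i$ a cluster of weight $R^{1-k}$. Hence

$$W\ge(S^*-k-1)_+^k\,R^{1-k}.$$

By Hölder's inequality,

$$ES^*-k-1\le E\left(W^{1/k}R^{1-1/k}\right)\le(EW)^{1/k}(ER)^{1-1/k}\le n^{1/k}\cdot2ny\,ER.$$

This is (3). With $k=\lceil\sqrt{nh\log n}\,\rceil$ as before, (5) gives $\limsup ES^*/(2nh)\le y$. ∎
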